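# A Noise Threshold for Robust Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression in dimension $d$, with polynomially bounded norms, when the loss is measured on clean targets but the learner sees them through Gaussian noise of known variance $\sigma^2\le d^2$. For the smooth ε-insensitive log-loss, and for every other even convex loss of linear growth, we locate a computational transition at $\sigma^2\asymp\log d$. If $\sigma^2=O(\log d)$, the optimal loss can be approached to any fixed accuracy in polynomial time. If $\sigma^2/\log d\to\infty$, no polynomial-time algorithm comes within a constant factor of it, assuming that sparse noisy parities are hard. Polynomially many examples suffice for a constant factor in both regimes.

For statistical query algorithms the transition is unconditional and occurs for every even convex loss that grows like $|\delta|^p$ with $1\le p<2$. For these losses we also show that a polynomial-time constant-factor algorithm at $\sigma=\exp((\log d)^\alpha)$, for any $0<\alpha\le1$, would solve noisy parity on $\ell$ bits in time $\exp(O(\ell^{2/(2+\alpha)}))$. At $p=2$ the transition disappears.

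## 1. Introduction

This paper is about learning a real-valued function whose targets are observed with noise. An instance-target pair $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$ is drawn from an unknown distribution. The learner receives independent copies of $(\mathbf x,\tilde y)$, where $\tilde y=y+\xi$ and $\xi\sim N(0,\sigma^2)$ is independent of $(\mathbf x,y)$. It returns a regressor $h$, which is judged on the clean targets:
$$\mathrm{Loss}(h)=\mathbb E\,L(h(\mathbf x)-y).$$
We do not assume that $y$ is linear in $\mathbf x$. In particular, the clean targets may contain outliers.

For the squared loss, the noise only adds $\sigma^2$ to the objective. Outliers, however, call for losses that grow more slowly, such as the absolute loss, Huber's loss and the ε-insensitive hinge loss. Dekel, Shalev-Shwartz and Singer (2005) obtained a smooth member of this family by symmetrizing the logistic loss. Their *log-loss* is
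$$L_{\log}(\delta)=\log(1+e^{\delta-\varepsilon})+\log(1+e^{-\delta-\varepsilon})-2\log(1+e^{-\varepsilon}).$$
They gave algorithms for minimizing it, and showed experimentally that it resists outliers when the targets also carry a little Gaussian noise. Stronger noise undoes this robustness, because averaging over $\xi$ makes the loss nearly quadratic for $|\delta|\ll\sigma$. We ask how much noise *any* efficient algorithm can tolerate.

Throughout, $L$ is convex and even with $L(0)=0$. We say that it has *growth exponent* $p\in[1,2]$ if, for some $a\ge1$,
$$|\delta|^p/a-a\;\le\;L(\delta)\;\le\;a|\delta|^p+a.\tag{1}$$
The four robust losses above have $p=1$. A distribution is *admissible* if $\|\mathbf x\|_2\le1$ and $\mathbb Ey^2\le d^2$. We assume that $d\ge3$ and that $\sigma\le d$ is known. Let OPT be the least loss of a linear regressor $\boldsymbol\lambda\cdot\mathbf x$ with $\|\boldsymbol\lambda\|_2\le d$.

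An algorithm has *approximation factor* $C\ge1$ if, for every admissible distribution, with probability at least $2/3$,
$$\mathrm{Loss}(h)\le C\,(\mathrm{OPT}+1).\tag{2}$$
The additive 1 fixes the unit in which the noise is measured. The regressor $h$ need not be linear, and the running time includes the time to evaluate it. We work in real arithmetic and assume that a subgradient $L'$ can be evaluated.

The answer is governed by the ratio
$$\rho=\sigma^2/\log d .$$

- If $\rho$ is bounded, then for every fixed $\gamma>0$ a loss of $\mathrm{OPT}+\gamma(\mathrm{OPT}+1)$ is attainable in polynomial time (Theorem 1).
- For every $\sigma\le d$, a constant factor is attainable from polynomially many examples, given exponential time (Theorem 2).
- If $p=1$ and $\rho\to\infty$, however slowly, no constant factor is attainable in polynomial time, under the sparse parity assumption (Theorem 5).
- If $p<2$ and $\rho$ is large, statistical query algorithms of complexity $d^k$ have approximation factor at least $\rho^{\Omega(1/k^2)}$ (Theorem 7). At the larger noise levels $\exp((\log d)^\alpha)$, any polynomial-time constant-factor algorithm would substantially improve the best known algorithm for noisy parity (Theorem 8).

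For $p=2$, least squares gives a constant factor at every $\sigma\le d$. Thus any power saving over quadratic growth has a computational cost.

The two upper bounds adapt known ideas. The first uses a deconvolution kernel (Stefanski and Carroll, 1990) to correct the loss, in the spirit of Wang, Stefanski and Zhu (2012). The second is a minimum distance estimator in the tradition of Yatracos (1985). For the absolute error, Li, Han and Jun (2026) show that a related min-max estimator attains the optimal proper approximation factor of 3. Amortila, Cao and Krishnamurthy (2024) give a constant-factor estimator under sup-norm misspecification and raise the question of its computational cost.

Our main contribution is the lower bounds. The closest result we know is that of Diakonikolas, Gao, Kane, Pensia and Xie (2026), who prove a statistical query lower bound for parameter estimation with Gaussian instances and contaminated responses. Their outliers replace the noisy response, whereas ours must pass through the noise, and they do not bound the factor in Eq. (2). We know of no earlier superconstant lower bound on that factor. Our use of sparse parities follows Daniely's (2016) work on halfspaces, and our way of embedding a small function in a large problem follows Sherstov (2011).

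Sections 2 and 3 contain the upper bounds. Section 4 develops a general reduction from noisy parities. We apply it to the log-loss in Section 5 and to all $p<2$ in Section 6. Section 7 discusses what remains open, and Appendix A proves three lemmas.

## 2. Deconvolved Gradient Descent

Our algorithm smooths the loss until the effect of the noise can be inverted exactly. In this section and the next, $c$ denotes constants that depend only on $L$. Convexity and Eq. (1) give $|L'(\delta)|\le c(1+|\delta|)^{p-1}$. For functions on the line we write $\hat f(\omega)=\int f(u)e^{-i\omega u}du$.

Let $J$ be the probability density proportional to $(\sin(u/6)/u)^6$. It is even and has finite variance, and $\hat J$ is a $C^4$ spline supported on $[-1,1]$. Given a width $\tau$, put $v=\sigma/\tau$ and define $g$ and $\psi$ by
$$\hat g(\omega)=\hat J(\omega)\,e^{v^2\omega^2/2},\qquad \psi(\delta)=\int L'(\delta+\tau u)\,g(u)\,du .$$
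These one-dimensional integrals can be evaluated by quadrature, to the accuracy needed below, in time polynomial in $d$ and $e^{v^2}$.

> **Input:** width $\tau$; number of rounds $T$; step size $\eta_0$
>
> **Initialize:** $\boldsymbol\lambda_1=\mathbf 0$
>
> **For** $t=1,\dots,T$: draw $(\mathbf x_t,\tilde y_t)$, and let $\boldsymbol\lambda_{t+1}$ be the projection of $\boldsymbol\lambda_t-\eta_0\,\psi(\boldsymbol\lambda_t\cdot\mathbf x_t-\tilde y_t)\,\mathbf x_t$ onto the ball of radius $d$
>
> **Output:** $\bar{\boldsymbol\lambda}=\frac1T\sum_{t\le T}\boldsymbol\lambda_t$

Figure 1: Deconvolved gradient descent.

**Theorem 1** *Let $L$ have growth exponent $p\in[1,2]$ and let $1/d\le\tau\le d$. With $T=O(d^6e^{2\sigma^2/\tau^2})$ and a suitable step size, the algorithm of Figure 1 satisfies, with probability at least $2/3$,*
$$\mathrm{Loss}(\bar{\boldsymbol\lambda})\le\mathrm{OPT}+c\,(\tau+\tau^p)(\mathrm{OPT}+1).$$

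**Proof** Let $L_\tau(\delta)=\int L(\delta+\tau u)J(u)\,du$. This function is convex, and $L\le L_\tau$ by Jensen's inequality. The bound on $L'$ gives
$$L(\delta+\tau u)-L(\delta)\le c\,\tau|u|(1+|\delta|)^{p-1}+c\,\tau^p|u|^p .$$
Together with Eq. (1), this yields
$$L\le L_\tau\le L+c(\tau+\tau^p)(L+1).\tag{3}$$

The function $\hat g$ is supported on $[-1,1]$, and it and its first four derivatives are bounded by $ce^{v^2}$. Hence $|g(u)|\le ce^{v^2}/(1+u^4)$ and $|\psi(\delta)|\le ce^{v^2}(1+|\delta|+\tau)$. Convolving $g$ with the $N(0,v^2)$ density gives $J$, so $\mathbb E_\xi\,\psi(\delta-\xi)=L_\tau'(\delta)$.

The update direction is therefore an unbiased gradient of $F(\boldsymbol\lambda)=\mathbb EL_\tau(\boldsymbol\lambda\cdot\mathbf x-y)$, with second moment at most $G^2=cd^2e^{2v^2}$. For $\eta_0=d/(G\sqrt T)$, the standard bound for projected stochastic gradient descent (Nemirovski et al., 2009) is
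$$\mathbb EF(\bar{\boldsymbol\lambda})-\min_{\|\boldsymbol\lambda\|_2\le d}F(\boldsymbol\lambda)\le dG/\sqrt T .$$
Take $T\ge9d^2G^2/\tau^2$. By Markov's inequality the excess is at most $\tau$ with probability $2/3$, and Eq. (3) completes the proof. ■

If $\rho$ is bounded, any constant $\tau$ gives polynomial time. For general $\rho$, the choice $\tau=\max(1,\sqrt\rho)$ gives polynomial time and approximation factor $O(1+\rho^{p/2})$.

## 3. Learning with Unlimited Time

We next show that strong noise poses no statistical obstacle to a constant factor. A tangent to $L$ is linear in the target, so noise does not change its expectation.

**Theorem 2** *Let $L$ have growth exponent $p\in[1,2]$. For every $\sigma\le d$ there is an estimator that uses $d^{O(1)}$ examples and whose approximation factor depends only on $L$.*

**Proof** The loss is $cd$-Lipschitz in $\boldsymbol\lambda$. Hence the ball has a net $\mathcal N$, with $\log|\mathcal N|=O(d\log d)$, that contains some $\boldsymbol\lambda^\circ$ with $\mathrm{Loss}(\boldsymbol\lambda^\circ)\le\mathrm{OPT}+1$. For $\boldsymbol\lambda,\boldsymbol\mu,\boldsymbol\nu\in\mathcal N$, write $u=(\boldsymbol\mu-\boldsymbol\nu)\cdot\mathbf x/2$ and
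$$M(\boldsymbol\lambda,\boldsymbol\mu,\boldsymbol\nu)=\mathbb E\big[L(u)+L'(u)(y-\boldsymbol\lambda\cdot\mathbf x-u)\big].$$
Replacing $y$ by $\tilde y$ leaves $M$ unchanged, and the integrand then has variance $O(d^4)$. With $d^{O(1)}$ examples and probability $2/3$, medians of means estimate all the values of $M$ to within 1. Let $\hat{\boldsymbol\lambda}$ minimize the maximum of these estimates over $\boldsymbol\mu,\boldsymbol\nu$.

Convexity gives $M(\boldsymbol\lambda^\circ,\cdot,\cdot)\le\mathrm{Loss}(\boldsymbol\lambda^\circ)$, so $M(\hat{\boldsymbol\lambda},\cdot,\cdot)\le\mathrm{Loss}(\boldsymbol\lambda^\circ)+2$. Take $(\boldsymbol\mu,\boldsymbol\nu)=(\boldsymbol\lambda^\circ,\hat{\boldsymbol\lambda})$ and $b=y-\boldsymbol\lambda^\circ\cdot\mathbf x$, so that $y-\hat{\boldsymbol\lambda}\cdot\mathbf x=b+2u$. Since $L(b)=L(-b)\ge L(u)-L'(u)(b+u)$,
$$M(\hat{\boldsymbol\lambda},\boldsymbol\lambda^\circ,\hat{\boldsymbol\lambda})\ge2\,\mathbb EL(u)-\mathrm{Loss}(\boldsymbol\lambda^\circ).$$
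Thus $\mathbb EL(u)\le\mathrm{OPT}+2$, and by convexity $\mathbb EL((b+2u)/3)\le\mathrm{OPT}+2$. Finally, Eq. (1) implies $L(\delta)\le c(L(\delta/3)+1)$. ■

## 4. From Noisy Parities to Noisy Regression

From now on $p<2$. A *noisy parity* of a secret $s\in\mathbb F_2^\ell$ is a pair $(E,\beta)$, where $E\in\mathbb F_2^\ell$ is random and $\beta$ equals $(-1)^{\langle E,s\rangle}$, flipped independently with probability $1/4$. In the *null case*, $\beta$ is an independent uniform sign. The *advantage* of a test is the difference between its acceptance probabilities in the two cases.

Noisy parities will supply only a crude unbiased estimate $\tilde r$ of the target $r$ that we wish to present to the learner. The next lemma shows that this suffices. After adding rare outliers, which cost little when $p<2$, the law of the noisy target becomes almost exactly an affine function of $r$.

**Lemma 3** *There is an absolute constant $c_0\ge1$ with the following property. For $B\ge1$ and $H\ge c_0B$ there are efficiently samplable distributions $\mu_r$, $r\in[-B,B]$, such that:*

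*(i) If $y\sim\mu_r$, then $\mathbb E|y-r|^q\le c_0B^2H^{q-2}$ for all $q\in[1,2]$.*

*(ii) Let $\sigma\ge H$ and let $\tilde r\in[-B,B]$ be random with mean $r$. If $y\sim\mu_r$ and $y'\sim\mu_{\tilde r}$, then the total variation distance between $y+\xi$ and $y'+\xi$ is at most*
$$\eta=c_0\exp\big(-\sigma^2/(4H^2)\big).$$

The proof appears in Appendix A. It matches Fourier transforms near the origin, as is done in lower bounds for deconvolution (Fan, 1991). Part (ii) is the source of the threshold: for fixed $H$, the error $\eta$ is superpolynomially small precisely when $\rho\to\infty$.

A *planted problem* with gap $\Gamma$ and range $B$ consists of a random seed $\zeta$, an instance $\mathbf x(\zeta)$, and, for each secret $s$, a function $r_s(\zeta)$ and a vector $\boldsymbol\lambda_s$. We require two properties.

- **(P1)** $\|\mathbf x\|_2\le1$, $\ \|\boldsymbol\lambda_s\|_2\le d$, $\ \mathbb E|r_s-\boldsymbol\lambda_s\cdot\mathbf x|^p\le1$ and $\mathbb E|r_s|\ge\Gamma$.
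- **(P2)** A sampler turns noisy parities of $s$ into independent pairs $(\zeta,\tilde r)$, with $\zeta$ correctly distributed, $|\tilde r|\le B$ and $\mathbb E[\tilde r\mid\zeta]=r_s(\zeta)$. In the null case, $\mathbb E[\tilde r\mid\zeta]=0$.

We always take
$$H=(c_0B^2)^{1/(2-p)}.\tag{4}$$
Let $\mathcal D_s$ be the law of $(\mathbf x(\zeta),y)$ with $y\sim\mu_{r_s(\zeta)}$. Lemma 3(i) gives $\mathbb E|y-r_s|^p\le1$ and $\mathbb Ey^2\le4c_0B^2$. Thus $\mathcal D_s$ is admissible when $d\ge2c_0B$.

> **Input:** a regression algorithm with time bound $T$; the sampler of (P2)
>
> **Train:** answer each request for an example by drawing $(\zeta,\tilde r)$ and $y'\sim\mu_{\tilde r}$, and returning $(\mathbf x(\zeta),y'+\xi)$. Let $h$ be the output. Any computation of the algorithm, or of $h$, that exceeds $T$ steps returns zero.
>
> **Test:** accept if the average of $\mathrm{sign}(h(\mathbf x(\zeta)))\,\tilde r$ over $\lceil50B^2\rceil$ fresh pairs exceeds $1/2$.

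Figure 2: Testing for a parity with a regression algorithm.

**Lemma 4** *Suppose that $\Gamma\ge17a^2C$, $d\ge2c_0B$ and $\sigma\ge H$. Every $h$ that satisfies Eq. (2) on $\mathcal D_s$ has*
$$\mathbb E[\mathrm{sign}(h)\,r_s]\ge1.\tag{5}$$
*If the algorithm in Figure 2 has approximation factor $C$, the test accepts noisy parities with probability at least $2/3-T\eta-0.01$. It accepts the null case with probability at most $0.01$.*

**Proof** We have $\|y-\boldsymbol\lambda_s\cdot\mathbf x\|_p\le2$, so $\mathrm{OPT}\le5a$ and $\mathrm{Loss}(h)\le6aC$. By Eq. (1), $\mathbb E|h-y|^p\le7a^2C$, and hence $\mathbb E|h-r_s|\le8a^2C$. The pointwise inequality $\mathrm{sign}(h)\,r\ge|r|-2|h-r|$ now gives Eq. (5).

Apply Lemma 3(ii) conditionally on $\zeta$. It shows that the training sample is within total variation distance $T\eta$ of a noisy sample from $\mathcal D_s$. By (P2), the test statistic has mean $\mathbb E[\mathrm{sign}(h)r_s]$ for noisy parities and mean zero in the null case. By Hoeffding's inequality, it deviates from its mean by $1/2$ or more with probability less than $0.01$. ■

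The test works equally well with algorithms that are guaranteed only for deterministic targets $y=f(\mathbf x)$. Extend the seed by $d$ random bits and write it as a binary fraction in one extra coordinate, halving $\mathbf x$ and doubling $\boldsymbol\lambda_s$. Draw $f(\mathbf x)\sim\mu_{r_s(\zeta)}$ once for each extended seed. With probability $0.98$ over $f$, both $\mathbb E|f-r_s|^p$ and $\mathbb Ef^2$ are at most 100 times their means. Unless a seed repeats, which has probability at most $T^22^{-d}$, the sample has the same law as before. Only the constants in Lemma 4 change, so Theorems 5 and 8 also hold for the classical model $\tilde y=f(\mathbf x)+\xi$.

## 5. Hardness for the Log-Loss

We now construct a planted problem for losses of linear growth. A noisy parity is *$k$-sparse* if $E$ is uniform among the vectors of Hamming weight $k$.

**Sparse parity assumption.** *For every $c$ there is a $k\ge2$ such that no randomized algorithm with running time $\ell^c$ distinguishes $k$-sparse noisy parities of a uniform secret from the null case, with advantage $1/2$ for all large $\ell$.*

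Assumptions of this type go back to Feige (2002) and Alekhnovich (2003). Known polynomial-time tests need roughly $\ell^{k/2}$ examples. There are corresponding lower bounds for statistical queries (Feldman, Perkins and Vempala, 2015) and for sums of squares (Kothari et al., 2017).

**Theorem 5** *Let $L$ have growth exponent 1, for example $L=L_{\log}$ with any fixed $\varepsilon$. Let $\sigma(d)\le d$ be efficiently computable, with $\sigma^2/\log d\to\infty$. Under the sparse parity assumption, no polynomial-time algorithm has a constant approximation factor.*

For binary vectors or matrices, write $\chi_A(Z)=(-1)^{\langle A,Z\rangle}$ and $f=\sum_A\hat f(A)\chi_A$. Norms of functions refer to a uniform $Z$. The proof rests on the fact that a linear function is close in $L_1$ to a function with no low-degree part.

**Lemma 6** *Let $1\le R\le K$ and let $t(Z)=\frac1R\sum_{b=1}^K(-1)^{Z_b}$ on $\mathbb F_2^K$. There is a function $r$, with $\hat r(A)=0$ for all $A$ of weight less than $R$, such that $\|r-t\|_1\le1$ and $\|r\|_1\ge\sqrt{K/3}/R-1$.*

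The lemma is proved in Appendix A.

**Proof of Theorem 5:** Suppose that an algorithm has factor $C$ and running time $d^c$, with $c\ge1$. Take the $k$ that the assumption provides for the exponent $c+3$, and put $R=k^2$. Choose a constant $K$ for which Lemma 6 gives $\|r\|_1\ge17a^2C$. Let the secret have $\ell=d+1$ bits.

The seed consists of a uniform tuple $(i_1,\dots,i_K)$ of distinct indices in $\{1,\dots,d\}$ and a uniform $S\in\mathbb F_2^K$. Set $Z_b=S_b+s_{i_b}$ and
$$\mathbf x=\frac1{\sqrt K}\sum_b(-1)^{S_b}\mathbf e_{i_b},\qquad \lambda_{s,i}=\frac{\sqrt K}{R}(-1)^{s_i},\qquad r_s=r(Z).$$
Then $Z$ is uniform and $\boldsymbol\lambda_s\cdot\mathbf x=t(Z)$, so (P1) holds for large $d$.

For (P2), suppose first that we know the single bit $s_{d+1}$. Parities that avoid index $d+1$ have weight $k$ on the first $d$ bits. Those that contain it give parities of weight $k-1$. Either kind is obtained after $O(d)$ draws in expectation.

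Every integer $w\ge k^2$ is a sum of some number $j=j(w)$ of terms equal to $k$ or $k-1$. Draw parities of these weights, repeat until their supports are disjoint, and multiply their labels. The result is a uniform set $I$ of size $w$ and a sign $\beta$ with
$$\mathbb E[\beta\mid I]=2^{-j}(-1)^{\sum_{i\in I}s_i}.$$

Let $\Sigma=\sum_A|\hat r(A)|$. The sampler picks $A$ with probability $|\hat r(A)|/\Sigma$ and obtains $(I,\beta)$ with $w$ equal to the weight of $A$. It places $I$, in random order, at the positions in the support of $A$. It fills the other positions with random unused indices, draws $S$, and returns
$$\tilde r=2^j\,\Sigma\,\mathrm{sign}(\hat r(A))\,\chi_A(S)\,\beta .$$
The seed is uniform for every $A$, and is therefore independent of $A$. It follows that $\mathbb E[\tilde r\mid\zeta]=\sum_A\hat r(A)\chi_A(Z)=r(Z)$. In the null case the conditional mean is zero. So (P2) holds with $B=2^K\Sigma$.

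Both $B$ and $H$ are constants, so $\eta=d^{-\omega(1)}$. Run the test of Figure 2 for both values of $s_{d+1}$, and accept if either run accepts. The expected running time is $O(d^{c+2})$, so stopping after $d^{c+3}$ steps changes the probabilities by $o(1)$. By Lemma 4 the advantage is at least $2/3-0.03-o(1)>1/2$, which contradicts the assumption. ■

## 6. Hardness for Subquadratic Losses

Lemma 6 relies on an inequality for bounded polynomials and is specific to $p=1$. To reach every $p<2$, we replace Hamming weight by matrix rank.

A *statistical query* algorithm (Kearns, 1998) submits functions $\phi(\mathbf x,\tilde y)\in[-1,1]$ and receives their expectations, up to an adversarial error bounded by the *tolerance*. It may be adaptive and randomized, and its computation is unrestricted.

**Theorem 7** *Let $L$ have growth exponent $p<2$. There is a $c>0$, depending only on $L$, such that the following holds for every integer $k\ge1$ and some $\rho_0=\rho_0(k,L)$. If $\sigma\le d$ and $\rho\ge\rho_0$, every statistical query algorithm that makes $d^k$ queries of tolerance $d^{-k}$ has approximation factor at least $\rho^{c/k^2}$.*

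**Theorem 8** *Let $L$ have growth exponent $p<2$ and let $0<\alpha\le1$. Suppose that a polynomial-time algorithm has a constant approximation factor at $\sigma=\exp((\log d)^\alpha)$. Then noisy parities with $E$ uniform in $\mathbb F_2^\ell$ can be distinguished from the null case, with advantage $1/2$, in time $\exp(O(\ell^{2/(2+\alpha)}))$.*

The best running time we know for the latter problem is $\exp(O(\ell/\log\ell))$ (Blum, Kalai and Wasserman, 2003).

Both theorems rest on the following lemma. It says that the sum of all characters of full rank is close, in $L_p$, to a combination of characters of bounded rank. No such statement can hold at $p=2$, where the two are orthogonal.

**Lemma 9** *Let $1\le p<2$ and $\theta=(2-p)/(4p)$. On $\mathbb F_2^{K\times K}$ define*
$$r_0=(-1)^K2^{-K(K-1)/2}\sum_{A\in GL_K(\mathbb F_2)}\chi_A .$$
*Then $\|r_0\|_1\ge1/4$. Moreover, there is an $m_0=m_0(p)$ such that, for $m_0\le m\le K$, some linear combination $t_0$ of the characters $\chi_A$ with $\operatorname{rank}A\le m$ satisfies*
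$$\|r_0-t_0\|_p\le2^{-\theta m^2},\qquad\|t_0\|_2\le40\cdot2^{m/2}.$$

The proof is in Appendix A. The Fourier analysis of the rank metric is due to Delsarte (1978), and Sherstov and Storozhenko (2024) use the transform of the invertible matrices for communication lower bounds. What we need in addition is the $L_p$ estimate, uniformly in $K$.

**The planted problem.** The secret is a matrix $V\in\mathbb F_2^{K\times n}$. The seed is a uniform pair $W\in\mathbb F_2^{n\times K}$, $S\in\mathbb F_2^{K\times K}$. Put
$$Z=VW+S,\qquad r_V=2^{\theta m^2}r_0(Z),\qquad t=2^{\theta m^2}t_0 .$$
The matrix $Z$ is uniform, and
$$\chi_A(Z)=\chi_A(S)\,(-1)^{\langle AW^{\mathsf T},V\rangle}.\tag{6}$$

The coordinates of an instance are indexed by pairs $(A,E)$, where $\operatorname{rank}A\le m$ and the columns of $E\in\mathbb F_2^{K\times n}$ lie in the column space of $A$. There are at most $2^{K^2+mn}$ such pairs. Define
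$$x_{A,E}=2^{-K^2}\chi_A(S)\,\mathbf 1[AW^{\mathsf T}=E],\qquad\lambda_{A,E}=2^{K^2}\,\hat t(A)\,(-1)^{\langle E,V\rangle}.$$
By Eq. (6), $\boldsymbol\lambda\cdot\mathbf x=t(Z)$. Also $\|\mathbf x\|_2\le1$ and $\|\boldsymbol\lambda\|_2\le2^{K^2+mn/2}\|t\|_2$.

Given one noisy parity $(E,\beta)$ of $V$ with $E$ uniform, the sampler draws $A\in GL_K(\mathbb F_2)$ and $S$ uniformly. It sets $W^{\mathsf T}=A^{-1}E$ and
$$\tilde r=(-1)^KB\,\chi_A(S)\,\beta,\qquad B=2^{1+\theta m^2-K(K-1)/2}\,|GL_K(\mathbb F_2)| .$$
The seed is uniform and independent of $A$. Since $\mathbb E[\beta\mid E]=\frac12(-1)^{\langle E,V\rangle}$, Eq. (6) gives $\mathbb E[\tilde r\mid W,S]=r_V$. In the null case this mean is zero.

By Lemma 9 and Eq. (4), there is a constant $b=b(p)\ge1$ such that
$$2c_0B\le2^{bK^2},\qquad H\le2^{bK^2},$$
and such that, after padding with zero coordinates, we have a planted problem with
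$$\Gamma=2^{\theta m^2}/4\qquad\text{whenever}\qquad d\ge2^{bK^2+mn}.\tag{7}$$

**Proof of Theorem 7:** Let $K=16km$, where $m$ is the largest integer for which $2^{bK^2}\le\rho^{1/4}$. Let $n=\lfloor\log_2d/(2m)\rfloor$. Since $\rho\le d^2$, the condition in Eq. (7) holds. For $\rho_0$ large enough we have $m\ge m_0$, $\sigma\ge H$ and
$$\frac{\Gamma}{17a^2}\ge\rho^{c/k^2},\qquad2^{Kn}\ge d^{4k},\qquad\eta\le c_0d^{-\sqrt\rho/4}\le\frac{d^{-k}}4 .$$

Consider a query $\phi$. Figure 2 turns one pair $(E,\beta)$ into one example without using $V$. Conditionally on the pair, the mean of $\phi$ on that example is $\phi_0(E)+\beta\phi_1(E)$, where $|\phi_1|\le1$. Its overall mean is therefore $\mathbb E\phi_0+\hat\phi_1(V)/2$, and this is within $2\eta$ of its mean on noisy examples from $\mathcal D_V$. Thus $\mathbb E\phi_0$ is a legal answer unless $|\hat\phi_1(V)|>d^{-k}$. By Parseval's identity there are at most $d^{2k}$ such secrets.

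Let the oracle answer $\mathbb E\phi_0$ whenever this is legal, and fix the random bits of the algorithm. For all but $d^{3k}$ secrets, the algorithm receives the same answers and returns the same $h$.

For this $h$, we have $\mathbb E[\mathrm{sign}(h)\tilde r\mid E,\beta]=\beta f(E)$ with $|f|\le B$. Hence $\mathbb E[\mathrm{sign}(h)r_V]=\hat f(V)/2$, and by Parseval's identity Eq. (5) holds for at most $B^2\le d$ secrets.

By Lemma 4, the algorithm attains the factor $\Gamma/(17a^2)$ on at most a fraction $(d^{3k}+d)/d^{4k}<1/2$ of the secrets. Averaging over its random bits gives a secret on which it succeeds with probability less than $2/3$. ■

**Proof of Theorem 8:** Let $C$ be the approximation factor, and fix $m\ge m_0$ with $\Gamma\ge17a^2C$. Given a large $\ell$, set
$$K=\lceil\ell^{\alpha/(2+\alpha)}\rceil,\qquad n=\lceil\ell/K\rceil,\qquad d=\lceil\exp(c_1\ell^{2/(2+\alpha)})\rceil .$$
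Pad the secret to $Kn$ bits with zeros, and pad each $E$ with uniform bits.

We have $K^2\le4(\log d/c_1)^\alpha$ and $n\le2\log d/c_1$. For a large constant $c_1$, this gives $2^{2bK^2}\le\sigma\le d$ and $2^{mn}\le\sqrt d$. Hence the condition in Eq. (7) holds and $H^2\le\sigma$. Consequently $\eta\le c_0e^{-\sigma/4}=d^{-\omega(1)}$. By Lemma 4, the test of Figure 2 has advantage at least $1/2$. It runs in time $d^{O(1)}=\exp(O(\ell^{2/(2+\alpha)}))$. ■

The algorithm of Figure 1 can itself be run with statistical queries. Truncating a gradient coordinate at $G^2/\gamma$ changes its mean by at most $\gamma$, so one query of tolerance $\gamma^2/G^2$ estimates that mean to within $2\gamma$. These errors add $O(\gamma d^{3/2})$ to the optimization bound. Therefore, for $p<2$, every sufficiently large fixed $k$, and $\rho\ge\rho_0$, the best factor attainable with $d^k$ queries of tolerance $d^{-k}$ lies between $\rho^{c/k^2}$ and $O(\rho^{p/2})$.

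## 7. Discussion

Under the sparse parity assumption, the clean log-loss can be approximated in polynomial time when $\sigma^2=O(\log d)$ and cannot be when $\sigma^2/\log d\to\infty$. Gradient descent on a smoothed and deconvolved loss therefore tolerates as much Gaussian noise, up to a constant factor, as any polynomial-time method. The transition depends on the smoothness of the noise. For Laplace noise of scale $\sigma$, the multiplier $e^{v^2\omega^2/2}$ of Section 2 becomes $1+v^2\omega^2$, and the same algorithm runs in polynomial time for all $\sigma\le d$.

Three questions remain open:

1. For $1<p<2$, we locate the threshold only for statistical query algorithms. Our bound for general algorithms needs more noise.
2. Above the threshold, the exponents of $\rho$ in our upper and lower bounds differ.
3. We do not treat losses that grow faster than the square, including the exp-loss and comb-loss of Dekel et al. (2005).

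## Appendix A. Technical Proofs

**Proof of Lemma 3:** Fix a function $Q$ whose Fourier transform is an even $C^4$ spline, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Then $Q$, $Q'$ and $Q''$ are $O(1/(1+u^4))$. Let $w$ be the probability density proportional to $(1+u^2)^{-2}$. For $z=r/H$ define
$$e_z(u)=Q(u-z)-Q(u)+zQ'(u).$$
This function integrates to zero. By Taylor's theorem, $|e_z|\le\pi_0w$, where $\pi_0=c'(B/H)^2$ for an absolute constant $c'$. Taking $c_0$ large ensures that $\pi_0\le1$.

Write $\mathsf D_z$ for the unit mass at $z$, and let
$$\nu_z=(1-\pi_0)\,\mathsf D_z+\big(\pi_0w-(1-\pi_0)e_z\big)\,du .$$
The density in the second term lies between $0$ and $2\pi_0w$ and has integral $\pi_0$. Hence $\nu_z$ is a probability measure, and its continuous part can be sampled by rejection from $w$. Let $\mu_r$ be the law of $HU$ with $U\sim\nu_z$.

Since $|z|\le1$, part (i) follows from
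$$\mathbb E|y-r|^q\le2\pi_0H^q\int(1+|u|)^2w(u)\,du=O(B^2H^{q-2}).$$

For part (ii), regroup the terms as
$$\nu_z=(1-\pi_0)\big(\mathsf D_z-Q(\cdot-z)\big)+\big[(1-\pi_0)(Q-zQ')+\pi_0w\big].$$
The expression in square brackets is affine in $z$, so it contributes equally to the two laws being compared. Let $v=\sigma/H\ge1$. Convolving the first term with the $N(0,v^2)$ density gives $(1-\pi_0)\Delta(\cdot-z)$, where
$$\hat\Delta(\omega)=(1-\hat Q(\omega))\,e^{-v^2\omega^2/2}.$$
The total variation distance is thus at most $\int|\Delta|$.

The function $\hat\Delta$ vanishes on $[-1,1]$. Outside this interval,
$$|\hat\Delta|+|\hat\Delta'|=O\big((1+v^2\omega^2)e^{-v^2\omega^2/2}\big)=O\big(e^{-v^2/4}e^{-\omega^2/8}\big).$$
The Cauchy–Schwarz inequality and Plancherel's identity now give
$$\Big(\int|\Delta|\Big)^2\le\pi\int(1+u^2)\Delta(u)^2\,du=\frac12\int\big(|\hat\Delta|^2+|\hat\Delta'|^2\big)\,d\omega=O(e^{-v^2/2}).$$
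■

**Proof of Lemma 6:** By linear programming duality, the $L_1$ distance from $t$ to the span of the characters of weight at least $R$ is the maximum of $\mathbb E[qt]$ over functions $q$ of degree less than $R$ with $|q|\le1$.

For such a $q$, let $P(z)=\sum_A\hat q(A)z^{|A|}$, where $|A|$ is the weight of $A$. For $z\in[-1,1]$, this is the mean of $q$ when the signs $(-1)^{Z_b}$ are independent with mean $z$. Hence $|P|\le1$ on $[-1,1]$, and Bernstein's inequality gives $|P'(0)|\le\deg P<R$. Therefore $\mathbb E[qt]=P'(0)/R\le1$, which proves the first claim.

The sum $X=\sum_b(-1)^{Z_b}$ has $\mathbb EX^2=K$ and $\mathbb EX^4\le3K^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt{K/3}$, and the second claim follows from the triangle inequality. ■

**Proof of Lemma 9:** Let ${n\brack i}$ denote the number of $i$-dimensional subspaces of $\mathbb F_2^n$. We use the standard bound ${n\brack i}\le4\cdot2^{i(n-i)}$ and the Gaussian binomial theorem,
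$$\sum_{j=0}^n(-1)^j2^{j(j-1)/2}{n\brack j}=\prod_{j=0}^{n-1}(1-2^j)=\mathbf 1[n=0].\tag{8}$$
Let $N_i(Z)$ be the number of $i$-dimensional subspaces of $\ker Z$. We first show that
$$r_0=\sum_{i=0}^K(-1)^i\,2^{i(i+1)/2}N_i .\tag{9}$$

For a subspace $U$ of dimension $i$,
$$\mathbf 1[U\subseteq\ker Z]=2^{-Ki}\sum_{A:\ \text{rows of }A\text{ in }U}\chi_A(Z).$$
In particular, $N_i$ involves only characters of rank at most $i$. If $A$ has rank $u$, its row space lies in ${K-u\brack K-i}$ subspaces of dimension $i$. Substitute $j=K-i$ and note that
$$\frac{i(i+1)}2-Ki=\frac{j(j-1)}2-\frac{K(K-1)}2 .$$
The coefficient of $\chi_A$ on the right of Eq. (9) is then $(-1)^K2^{-K(K-1)/2}$ times the sum in Eq. (8) with $n=K-u$. This proves Eq. (9).

If $Z$ is invertible, which has probability more than $1/4$, Eq. (9) gives $r_0(Z)=1$. Hence $\|r_0\|_1\ge1/4$.

Next,
$$\Pr[\dim\ker Z=j]\le\mathbb EN_j={K\brack j}2^{-Kj}\le4\cdot2^{-j^2}.$$
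On this event $N_i={j\brack i}$, so
$$\mathbb EN_i^2\le64\sum_{j\ge i}2^{-j^2+2i(j-i)}=64\cdot2^{-i^2}\sum_{j\ge i}2^{-(j-i)^2}\le128\cdot2^{-i^2}.$$
Because $N_i$ is a nonnegative integer, $N_i^p\le N_i^2$. Therefore $\|N_i\|_p\le128\cdot2^{-i^2/p}$.

Let $t_0$ be the sum of the terms with $i\le m$ in Eq. (9). Then $\|t_0\|_2\le\sqrt{128}\sum_{i\le m}2^{i/2}\le40\cdot2^{m/2}$. Since $1/p-1/2=2\theta>0$,
$$\|r_0-t_0\|_p\le128\sum_{i>m}2^{i/2-2\theta i^2}\le2^{-\theta m^2}$$
for all $m$ larger than a constant that depends only on $p$. ■
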